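# A Dichotomy for the Mind Change Complexity of Learning Linear Logic Programs from Positive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Sharma proved that the least Herbrand models of linear Prolog programs with at most $m$ clauses can be identified from positive facts with the ordinal mind change bound $\omega^m$. This paper determines, up to an absolute additive constant in the exponent, how far that bound can be lowered for each finite signature and each bound $k$ on the number of body atoms.

Suppose that the target predicate has infinitely many ground atoms. Call the signature *thin* if it has only one nonconstant function symbol and that symbol is unary. There are two possibilities.

- The signature is thin, and either $k=0$, or $k=1$ and no predicate has more than one argument. Then the optimal exponent is the same for all large $m$. It is the arity of the target in the first case, and one more than the number of unary predicates in the second.
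- In every other case, each mind change bound is at least $\omega^{m-16}$ for $m>16$, even for noncomputable learners.

The second possibility already occurs with one unary predicate, zero, successor, and two body atoms. For thin signatures and $k\ge1$, it is also shown that $\omega^m$ is optimal when the target has arity at least five, and is not optimal when the target has arity $r\le2$ and $m>r$.

**Keywords:** Inductive Inference, Ordinal Mind Change Bounds, Linear Logic Programs, Lower Bounds.

## 1 Motivation and Introduction

A definite clause is *linear*, in the sense of Shapiro [Sha81], if no instance of it has a body atom larger than its head. Shinohara [Shi91] showed that linear programs with a bounded number of clauses can be identified in the limit [Gol67] from positive facts alone. Jain and Sharma [JS02] measured the cost of this with the ordinal counters of Freivalds and Smith [FS93]. In that model a learner starts with an ordinal and must lower it whenever it abandons a conjecture. They proved that $\omega^m$ suffices for $m$ clauses over any finite signature.

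Their bound charges a factor of $\omega$ for every clause. In their closing section they remark that it is tight, and appeal to the lower bound for unions of pattern languages in [JS97]. The remark needs an assumption on the signature. If terms can spell binary strings, then $m$ facts do force $\omega^m$. But many standard examples of logic programs concern parity, order and addition, and use only zero and successor. Over such a signature, facts alone give an exponent that stops growing with $m$. Any further difficulty has to come from rules, and it is not clear how many clauses must be spent on each factor of $\omega$.

The present paper answers this for all finite signatures and all bounds on body length. Define the *degree* of a class to be the leading exponent of its least mind change bound. Call the function symbols *thin* if they consist of constants and one unary symbol. Call them *branching* if they include two nonconstant symbols or a symbol of arity at least two. Call the predicates *monadic* if none has more than one argument.

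We assume throughout that there is a constant and a nonconstant function symbol, and that the target has arity $r\ge1$. Let $q$ be the number of unary predicates. For programs with at most $m$ clauses and at most $k$ atoms in each body, we obtain the following.

| Function symbols | Predicates | $k$ | Degree |
|---|---|---|---|
| branching | any | any | $m$ |
| thin | any | $0$ | $\min(m,r)$ |
| thin | monadic | $1$ | $q+1$, for $m\ge3q$ |
| thin | monadic | $\ge2$ | between $m-16$ and $m-1$, for $m\ge2$ |
| thin | not monadic, $r=1$ | $\ge1$ | between $m-3$ and $m-1$, for $m\ge2$ |
| thin | $r=2$ | $\ge1$ | $m-1$, for $m\ge3$ |
| thin | $r=3$ or $4$ | $\ge1$ | $m-1$ or $m$ |
| thin | $r\ge5$ | $\ge1$ | $m$ |

The first row is the tightness noted in [JS02], and is included for completeness. The other rows show that the degree either stays bounded or stays within $16$ of $m$. No finite signature gives intermediate growth such as $m/2$. For one unary predicate over zero and successor, the degree is at most $2$ with one body atom, and at least $m-16$ with two.

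The main difficulty is in this last lower bound. We need many arithmetic progressions with freely chosen starting points and nested periods, at a price of one clause each. That clause must both start its progression and continue it. It must not extend the sparser progressions with its own period. Finally, there is no auxiliary predicate in which to hide intermediate results, so all of them are visible to the learner.

Several tools come from earlier work. Lower bounds from ordinal chains of languages follow [JS97]; Luo and Schulte [LS06] give the general topological account. Lemmas 6 and 8 adapt the search trees of [JS97, JS02]. The result for facts is close in spirit to Stephan and Ventsov's bounds for polynomial ideals [SV01]. The analysis of one-atom bodies uses the cycle pumping familiar from unary automata [Chr86]. Packing several sets of numbers into residue classes of one set is a device used by Jeż and Okhotin [JO11]. Here the residues are chosen so that two different rules also become a single clause.

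Section 2 fixes definitions. Section 3 gives general conditions for lower and upper bounds. Section 4 applies them to each row of the table and concludes with the dichotomy.

## 2 Linear Programs and Mind Change Counters

Let $N=\{0,1,2,\dots\}$. Fix finite sets $\Pi$ of predicate symbols and $\Sigma$ of function symbols, and a target $p\in\Pi$ of arity $r\ge1$. We assume that $\Sigma$ contains a constant $0$ and a nonconstant symbol.

The *size* $|t|$ of a term counts its occurrences of function symbols, constants and variables. The size $|A|$ of an atom is the sum of the sizes of its arguments.

When $\Sigma$ is thin, its unary symbol is $s$. We write $t+a$ for $s^a(t)$ and identify $a\in N$ with $0+a$. For any constant $c$, the term $c+a$ has *height* $a$. Arguments omitted from an atom are understood to be $0$.

**Definition 1** A definite clause $A\leftarrow A_1,\dots,A_j$ is *linear* if $|A\theta|\ge|A_i\theta|$ for every $i$ and every substitution $\theta$. A *program* is a finite set of linear clauses. Its language $L(P)$ is the set of $p$-atoms in its least Herbrand model. For $m\ge1$ and $k\in N\cup\{\infty\}$, let
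$$\mathcal L^m_k=\{L(P)\mid P\text{ has at most $m$ clauses, each with at most $k$ body atoms}\}.$$

Bodies are regarded as sets, and clauses are taken up to renaming of variables. Let $P_B$ consist of the clauses of $P$ whose heads have size at most $B$. We use the following elementary consequences of linearity (compare [Shi91]).

- Every variable of a body occurs in the head.
- There are finitely many clauses with head size at most $B$, and their list is computable from $B$.
- A derivation of an atom of size at most $B$ contains only atoms of size at most $B$, and uses only $P_B$. In particular, membership in $L(P)$ is decidable uniformly in $P$.

A *text* for $L$ is an infinite sequence of atoms and pauses whose atoms are exactly the members of $L$. A *learner* $\mathbf M$ computably maps finite sequences to programs, except that it may abstain before its first conjecture. As in [JS02], its conjectures may have any number of clauses. Counters take values below $\omega^\omega$, written in Cantor normal form.

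**Definition 2** [FS93, JS97] A class $\mathcal L$ is in $\mathbf{TxtEx}_\alpha$ if there are a learner $\mathbf M$ and a computable counter $\mathbf F$ on finite sequences such that:

(a) $\mathbf F$ starts at $\alpha$ and never increases;

(b) on every text for any $L\in\mathcal L$, the learner converges to a program for $L$, and $\mathbf F$ strictly decreases at each change of conjecture.

The least such $\alpha$ is denoted $\mathrm{mc}(\mathcal L)$. The *degree* of $\mathcal L$ is the number $d$ with $\omega^d\le\mathrm{mc}(\mathcal L)<\omega^{d+1}$.

**Theorem 3** [JS02] $\mathcal L^m_\infty\in\mathbf{TxtEx}_{\omega^m}$ *for every* $m\ge1$.

We combine counters by their *natural sum*, which adds Cantor normal forms coefficientwise. It is strictly increasing in each argument, and a finite natural sum of ordinals below $\omega^d$ is below $\omega^d$.

## 3 Conditions for lower and upper bounds

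### 3.1 Lower bounds from chains

Order $N^n$ lexicographically, where $n\ge1$. An *$n$-chain* is a family of languages $(L_a)_{a\in N^n}$ such that $a'<a$ implies $L_a\subsetneq L_{a'}$.

**Lemma 4** *If $\mathcal L$ contains an $n$-chain, then every mind change bound for $\mathcal L$ is at least $\omega^n$. This holds for noncomputable learners and counters, and for any kind of hypotheses.*

PROOF. Let $o(a)$ be the ordinal position of $a$ in $N^n$. We claim that $\mathbf F(\sigma)\ge o(a)$ whenever the data in $\sigma$ belong to $L_a$ and $\mathbf M(\sigma)$ is correct for $L_a$.

Use induction on $o(a)$. Given $a'<a$, extend $\sigma$ to a text for $L_{a'}$. On some initial segment $\tau$ extending $\sigma$, the learner is correct for $L_{a'}$. It has changed its conjecture, so $\mathbf F(\sigma)>\mathbf F(\tau)\ge o(a')$. This proves the claim.

For every $a$ such a $\sigma$ exists. Hence the initial counter is at least $\sup_a o(a)=\omega^n$. ■

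Most of our chains are built from the same words. For $a\in N^n$ and $1\le l\le n$, put
$$w_l=0^{a_1}1\cdots0^{a_{l-1}}1\,0^{a_l+1},\qquad z=0^{a_1}1\cdots0^{a_n}1 .$$
Primes will mark the objects associated with a second tuple $a'$. If $a'<a$ and the first difference is in place $i$, then:

(W1) $w'_l=w_l$ for $l<i$, and $w'_i$ is a proper prefix of each of $w_i,\dots,w_n,z$.

Also, $w_l$ differs from $z$ in the last position of $w_l$. Thus:

(W2) No word extends both $z$ and some $w_l$.

Code a binary word $u=u_0\cdots u_{h-1}$ by $b(u)=2^h+\sum_j u_j2^j$. This is a bijection from words to positive integers. It maps the proper extensions of $u$ onto $\{b(u)+j2^h\mid j\ge1\}$. Define
$$b_l=b(w_l),\qquad e_l=2^{\mathrm{length}(w_l)},\qquad E_l=\{b_l+je_l\mid j\ge1\},\qquad g=b(z).$$

**Lemma 5**

(a) *$2\le e_l\le b_l$ and $b_1<\dots<b_n$. If $j\le l$, then $E_j+e_l\subseteq E_j$.*

(b) *The progression $g+e_nN$ is disjoint from every $E_l\cup\{b_l\}$.*

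(c) *Let $a'<a$, with first difference in place $i$. Then $(b'_l,e'_l)=(b_l,e_l)$ for $l<i$. Moreover, $E'_i$ contains $g+e_nN$, and contains $E_l\cup\{b_l\}$ for every $l\ge i$. In particular, $b'_i<b_l$ for $l\ge i$.*

PROOF. The lengths of $w_1,\dots,w_n$ are positive and strictly increasing, which gives (a). The words $z$ and $w_n$ have equal length, so $g+e_nN$ codes the extensions of $z$. Parts (b) and (c) are therefore translations of (W2) and (W1). ■

### 3.2 Upper bounds from lists

**Lemma 6** *Suppose an algorithm reading a text maintains a finite list of programs. The list initially contains only the empty program and changes only by enlargement. Suppose each enlargement lowers a computable nonincreasing counter that starts at $\gamma$. Then a learner with bound $\omega\times\gamma$ identifies every text for which the final list contains a correct program.*

PROOF. Fix an enumeration of the ground $p$-atoms. At time $t$, consider the listed programs whose languages contain all data seen. Choose one whose characteristic string on the first $t$ atoms is lexicographically least, breaking ties by position in the list. If there is none, repeat the last conjecture.

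The conjecture does not change before the first enlargement. While the list is fixed and has $n$ members, the conjecture can change only when a program first misses a datum or two programs are first distinguished. There are at most $n^2$ such events. After an enlargement that leaves the list counter at $\delta$, set the mind change counter to $\omega\times\delta+n^2$. Subtract one at each later change of conjecture, until the next enlargement.

The list is eventually fixed. Programs that miss part of the target are eventually excluded. A proper superset of the target eventually has a greater characteristic string than the target. So the learner converges to the first correct program on the list. ■

The next operation will be used to build lists. Fix $m$.

**Definition 7** For $j\le m$, the operation $\mathrm{Open}(j,B)$ adds to the list all programs with at most $m$ clauses and head sizes at most $B$. It also puts a *watch* on each such program $\Gamma$ with $j\le\mathrm{card}(\Gamma)<m$. As soon as the data contain an atom $A\notin L(\Gamma)$, this watch is removed and $\mathrm{Open}(\mathrm{card}(\Gamma)+1,|A|)$ is executed. The *cost* of the watch is $\omega^{m-\mathrm{card}(\Gamma)-1}$.

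The watches created by $\mathrm{Open}(j,B)$ have total cost below $\omega^{m-j}$, where totals are natural sums. In particular, the total cost falls whenever a watch fires.

**Lemma 8** *Let $P$ have at most $m$ clauses, and suppose $\mathrm{Open}(j,B)$ is executed on a text for $L(P)$. If $\mathrm{card}(P_B)\ge j$, then a program for $L(P)$ is eventually listed.*

PROOF. Use downward induction on $\mathrm{card}(P_B)$. The program $P_B$ is listed. If it is incorrect, it is a proper subset of $P$, so it is watched. The watch fires on some $A\in L(P)\setminus L(P_B)$. Since $A\in L(P_{|A|})$, the program $P_{|A|}$ properly contains $P_B$. The induction hypothesis applies to the resulting operation. ■

## 4 Classes of linear programs

### 4.1 Programs consisting of facts

**Proposition 9** *If $\Sigma$ is branching, then $\mathrm{mc}(\mathcal L^m_k)=\omega^m$ for every $k$.*

PROOF. Choose terms $f_0(x)$ and $f_1(x)$, each with one occurrence of $x$, that have no common instance. If there are two nonconstant symbols, use them as the outermost symbols. Otherwise take $f(x,0,\dots,0)$ and $f(x,t,0,\dots,0)$, where $t\ne0$ is ground.

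For a word $u$, let $f_u$ be the corresponding composition, with the first letter outermost. To $a\in N^m$ assign the facts $p(f_{w_l}(x))$ for $1\le l\le m$. By (W1), the language grows when $a$ decreases. By (W1) and (W2), it gains $p(f_z(0))$. Now apply Lemma 4 and Theorem 3. ■

**From here through Section 4.5, $\Sigma$ is thin.**

A *hyperplane* in the set of ground $d$-tuples is defined by an equation $x_i=t$ with $t$ ground, or by an equation $x_i=x_j+a$ with $i\ne j$. Each tuple lies on at most $d^2$ hyperplanes. If the instances of a fact do not all lie on one hyperplane, its arguments are $x_1+a_1,\dots,x_d+a_d$ with distinct variables.

**Theorem 10** *For thin $\Sigma$, we have $\omega^{\min(m,r)}\le\mathrm{mc}(\mathcal L^m_0)\le\omega^r\times2$. The degree of $\mathcal L^m_0$ is $\min(m,r)$.*

PROOF. Let $n=\min(m,r)$. To $a\in N^n$ assign the facts
$$p(a_1,\dots,a_{l-1},\,x_l+a_l+1,\,x_{l+1},\dots,x_r),\qquad 1\le l\le n.$$
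Suppose $a'<a$, with first difference in place $i$. The first $i-1$ facts are unchanged. The new $i$-th fact covers all the remaining old facts, and also the previously missing atom $p(a_1,\dots,a_n)$. So this is an $n$-chain.

For the upper bound we use induction on the arity $d$. We construct a learner with bound $\omega^d\times2$ that conjectures finite sets of facts, beginning with the empty set. For $d=0$ one mind change suffices.

Let $d\ge1$. A hyperplane is parametrized by $d-1$ of its coordinates. By unification, the part of the target on a hyperplane is defined by at most $m$ facts in those coordinates. The learner for arity $d-1$ can therefore be run on the data, past and future, that lie on it.

Call a datum *fresh* if it lies on no hyperplane for which a learner has been started. For each of the first $m$ fresh data, start learners on all hyperplanes through it. Conjecture the union of their conjectures, translated back to $d$ coordinates. If no further fresh datum arrives, this converges correctly.

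Suppose an $(m+1)$-st fresh datum arrives, and let $B$ bound the heights in the data so far. Two fresh data are instances of the same fact of the target, and they share no hyperplane. That fact has $d$ distinct variables. Hence the target contains every instance of $p(x_1+B,\dots,x_d+B)$. From now on, conjecture this fact together with the conjectures of learners on the hyperplanes $x_i=t$, for all $i$ and all $t$ of height below $B$. These finitely many hyperplanes cover the remaining tuples, so this also converges correctly.

In the first phase, reserve $md^2$ counters for the subsidiary learners, each initially $\omega^{d-1}\times2$. Use their natural sum with $\omega^d$, which is below $\omega^d\times2$. In the second phase use the natural sum of the new subsidiary counters, which is below $\omega^d$. Every change of conjecture lowers this counter.

The statement about the degree now follows, using Theorem 3 when $m<r$. ■

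### 4.2 Monadic programs with one body atom

Suppose $\Pi$ is monadic with $q$ unary predicates, and $\Sigma$ has $c$ constants. Let $P$ have at most $m$ clauses, each with at most one body atom.

A clause with a ground body may be replaced by its head if the body is true in the least model, and deleted otherwise. This preserves the least model. Nullary facts can then be dropped. So we may assume that each clause is one of:

- a ground fact;
- an *open fact* $u(x+a)$;
- an *edge* $v(x+h)\leftarrow u(x+a)$, of *weight* $h-a\ge0$.

A derivation starts at an instance of a fact and follows edges. Whether an edge from $u$ applies to $u(t)$ depends only on whether $|t|$ is large enough.

Call a predicate *$B$-cyclic* if it lies on a simple cycle of edges of $P_B$ with positive total weight. Put
$$D(B)=(qB)!,\qquad \nu(B)=(m+qcB)(m+1)^q.$$
Call an atom of $L(P)$ *$B$-sporadic* if none of its derivations starts at an open fact or contains an atom of size at least $B$ with a $B$-cyclic predicate.

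**Lemma 11**

(a) *If $p(t)$ has a derivation from an open fact, then $L(P)$ contains every ground $p$-atom of size at least $|t|$.*

(b) *If $p(t)\in L(P)$ is not $B$-sporadic, then $p(t+jD(B))\in L(P)$ for all $j\in N$.*

(c) *Suppose $B\le B'$ and every $B'$-cyclic predicate is $B$-cyclic. Then at most $\nu(B)$ atoms of size at most $B'$ are $B$-sporadic.*

PROOF. For (a), replace the term substituted in the open fact by any term of at least the same size. All subsequent edges still apply.

For (b), we may assume by (a) that a derivation contains $u(t')$, with $u$ being $B$-cyclic and $|t'|\ge B$. Every edge of $P_B$ applies at sizes at least $B$. The cycle through $u$ has weight at most $qB$, so its weight divides $D(B)$. Traverse it until $u(t'+jD(B))$ is reached, and then follow the rest of the original derivation.

For (c), take a shortest derivation of a $B$-sporadic atom of size at most $B'$. It uses only $P_{B'}$. Mark its last atom of size below $B$, or its initial ground fact if there is no such atom. There are at most $m+qcB$ possible marked atoms.

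No predicate occurs twice after the marked atom. Otherwise, since no atom is repeated, that part of the derivation would contain a closed walk of positive weight. Some predicate on the walk would then be $B'$-cyclic, hence $B$-cyclic, which is impossible for a $B$-sporadic atom. So at most $q$ edges follow the marked atom, and they can be chosen in at most $(m+1)^q$ ways. ■

**Theorem 12** *Let $\Sigma$ be thin and let $\Pi$ be monadic with $q$ unary predicates. Then*
$$\omega^{\min(q,\lfloor m/3\rfloor)+1}\le\mathrm{mc}(\mathcal L^m_1)\le\omega^{q+1}+m(m+1)^q.$$

PROOF. *Upper bound.* Let $L=L(P)$ be the target, with $P$ in the form above. A *class modulo $D$* consists of the ground $p$-atoms with a given constant and a given height modulo $D$.

The learner maintains finitely many *tasks* $(j,R,B)$ with $j\le q+1$, whose sets $R$ partition the ground $p$-atoms. The initial task has $j=B=0$, and its set contains all ground $p$-atoms. In every other task, $R$ is a class modulo $D(B)$.

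A task with $j\le q$ *splits* when more than $\nu(B)$ distinct data lie in $R$. Let $B'$ be the maximum of $B$ and the sizes of these data. The task is replaced by all $(j+1,R',B')$ with $R'\subseteq R$ a class modulo $D(B')$. After each datum, splitting is repeated until no task is due to split.

We claim that every task satisfies

$(*)$ $L$ contains all atoms of $R$ of size at least $B$, or $P$ has at least $j$ predicates that are $B$-cyclic.

This is trivial for the initial task. Consider a split. If the first alternative held, it is inherited. If the second held and a further predicate is $B'$-cyclic, it holds with $j+1$ and $B'$. In the remaining case, Lemma 11(c) shows that some datum in $R$ is not $B$-sporadic. Then $L$ contains all atoms of $R$ of size at least $B'$. For the initial task this follows from Lemma 11(a), since no predicate is $0$-cyclic. For other tasks it follows from Lemma 11(b). This proves $(*)$.

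The conjectured set consists of the data together with, for each task $(q+1,R,B)$, all atoms of $R$ of size at least $B$. By $(*)$ it is contained in $L$. It is ultimately periodic, so a program for it can be computed using ground facts and one edge $p(x+h+D)\leftarrow p(x+h)$.

A task with $j\le q$ and with $i$ distinct data in $R$ has cost $\omega^{q+1-j}+(\nu(B)-i)$. The cost of a task with $j=q+1$ is the number of unseen atoms in $R$ of size below $B$. The counter is the natural sum of these costs, and it starts at $\omega^{q+1}+\nu(0)$.

A split lowers the counter, since each new task costs less than $\omega^{q+1-j}$. Every other change in the conjectured set also lowers it. The learner keeps its program unless the counter falls. It therefore converges, and its final language contains all the data and is contained in $L$.

*Lower bound.* Let $n=\min(q,\lfloor m/3\rfloor)$. If $n=0$, use Theorem 10. Otherwise choose distinct unary predicates $u_1,\dots,u_n$ with $u_n=p$. To $(a,h)\in N^n\times N$ assign the $3n$ clauses
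$$\begin{aligned}
&u_l(b_l+e_l),\qquad u_l(x+e_l)\leftarrow u_l(x) &&(1\le l\le n),\\
&p(x)\leftarrow u_l(x)&&(1\le l<n),\\
&p(g+(h+1)e_n).
\end{aligned}$$
By Lemma 5(a), the predicate $p$ holds exactly on $E_1\cup\dots\cup E_n\cup\{g+je_n\mid j>h\}$. By Lemma 5(b), this set grows strictly if $h$ decreases and $a$ is fixed. If $a$ decreases, parts (b) and (c) show that the new set contains the old one and gains $g$, whatever the new value of $h$. So we have an $(n+1)$-chain. ■

### 4.3 Monadic programs with two body atoms

The preceding construction spends three clauses and a predicate on each progression. With a second body atom, one clause and no further predicate is enough.

**Theorem 13** *Let $\Sigma$ be thin and $r=1$. For every $n\ge1$, the class $\mathcal L^{n+16}_2$ contains an $n$-chain whose programs use only $p$, $s$ and $0$.*

PROOF. We first give a system with nine predicates and $2n+16$ clauses whose entire least models form an $n$-chain. We then fold it into a program with one predicate and $n+16$ clauses. Every rule of the system has the form
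$$H(y)\leftarrow X(y-\lambda),\,Y(y-\mu)\tag{1}$$
with $\lambda,\mu\ge1$. It applies to the integers $y\ge\max(\lambda,\mu)$.

*Step 1: the background.* Let $M=n+1$. Write $[t,i]=M(M+t)+i$ for $t\in N$ and $0\le i\le n$, and call this position $t$ on *track* $i$. Take the six facts
$$T(0),\quad U(0),\quad Z(0),\quad C(0),\quad W(0),\quad I(M(M-1))$$
and the eight rules
$$\begin{aligned}
T(y)&\leftarrow T(y-1),U(y-1), & U(y)&\leftarrow T(y-1),U(y-1),\\
C(y)&\leftarrow C(y-M),T(y-1), & I(y)&\leftarrow I(y-1),W(y-M),\\
W(y)&\leftarrow W(y-M),T(y-1), & W(y)&\leftarrow W(y-M-1),T(y-1),\\
G(y)&\leftarrow I(y-M),T(y-1), & G(y)&\leftarrow G(y-M),T(y-1).
\end{aligned}$$
Identify each predicate with its extension. Then $T=U=N$, $Z=\{0\}$ and $C=MN$.

The set $W$ consists of all sums of copies of $M$ and $M+1$. So for $0\le i<M$, it contains $Mt+i$ exactly when $i\le t$. It follows that $I=\{M(M-1)+i\mid0\le i\le M-2\}$, and hence
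$$G=\{[t,i]\mid t\in N,\ 0\le i<n\}.$$

*Step 2: the progressions.* Add the two rules
$$S(y)\leftarrow O(y-M),T(y-1),\tag{2}$$
$$O(y)\leftarrow O(y-1),G(y-1).\tag{3}$$
There are now sixteen clauses. Given $a\in N^n$, put $\lambda_l=M(e_l-1)$ and $\mu_l=[b_l,l]$. For $1\le l\le n$ add
$$S(y)\leftarrow U(y-\lambda_l),Z(y-\mu_l),\tag{4}$$
$$O(y)\leftarrow S(y-\lambda_l),C(y-\mu_l).\tag{5}$$

Since $\mu_l\ge\lambda_l$, rule (4) derives exactly $S([b_l,l])$. Rule (5) acts only on track $l$. It derives $O([t+e_l-1,l])$ from $S([t,l])$, provided that $t+e_l-1\ge b_l$. Rule (3) spreads $O$ from track $i<n$ to track $i+1$. Rule (2) derives $S([t+1,i])$ from $O([t,i])$.

We claim that in the least model
$$\begin{aligned}
O&=\{[t-1,i]\mid 1\le i\le n,\ t\in E_1\cup\dots\cup E_i\},\\
S&=\{[t,i]\mid 1\le i\le n,\ t\in E_1\cup\dots\cup E_i\cup\{b_i\}\}.
\end{aligned}\tag{6}$$
Starting from $S([b_l,l])$, alternate (5) and (2). This derives $O([t-1,l])$ for every $t\in E_l$. Rules (3) and (2) then give all the remaining atoms in (6).

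Conversely, the sets in (6) are closed under (2), (3) and (4) by inspection. If $t\in E_1\cup\dots\cup E_l\cup\{b_l\}$, then $t+e_l\in E_1\cup\dots\cup E_l$ by Lemma 5(a). So they are closed under (5) as well, and (6) follows.

Now let $a'<a$, with first difference in place $i$. The background does not depend on $a$. By Lemma 5(c), the sets $O$ and $S$ are unchanged on tracks below $i$, and can only grow on the other tracks. By Lemma 5(b) and (c), the set $S$ gains $[g,n]$. Thus the least models form an $n$-chain.

*Step 3: folding.* Let $K=10^7$ and assign residues as follows.

| $X$ | $T$ | $W$ | $I$ | $G$ | $U$ | $S$ | $O$ | $Z$ | $C$ |
|---|---|---|---|---|---|---|---|---|---|
| $\rho_X$ | $10$ | $10^2$ | $10^3$ | $10^4$ | $10^5$ | $10^5+1$ | $10^5+2$ | $10^6$ | $10^6+1$ |

The *code* of $X(y)$ is $Ky+\rho_X$. Replace each fact by $p$ applied to its code. For a rule (1), put
$$\lambda^*=K\lambda+\rho_H-\rho_X,\qquad\mu^*=K\mu+\rho_H-\rho_Y,\qquad h=\max(\lambda^*,\mu^*),$$
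and replace the rule by
$$p(x+h)\leftarrow p(x+(h-\lambda^*)),\ p(x+(h-\mu^*)).\tag{7}$$
This clause is linear, because $\lambda^*,\mu^*>0$.

The three residues in (5) each exceed the corresponding residue in (4) by one. So for each $l$, rules (4) and (5) yield the same clause (7). The folded program therefore has at most $n+16$ clauses.

It remains to show that $p$ holds exactly on the codes of the true atoms of the system. Every application of a rule (1) gives an application of (7), so all these codes are derived.

For the converse, suppose (7) derives $p(v)$, where $v-\lambda^*$ and $v-\mu^*$ code true atoms $X'(y_1)$ and $Y'(y_2)$. Then
$$\rho_{X'}-\rho_{Y'}\equiv\rho_X-\rho_Y\pmod K.$$
Both sides have absolute value below $K/2$, so they are equal. In each of our rules, $\rho_X-\rho_Y=10^j-10^{j'}+\eta$ with $j\ne j'$ and $|\eta|\le2$. This number determines $j$, $j'$ and $\eta$.

Every rule other than (4) and (5) has one of $T,W,I,G$ in its body, and none of these shares its power of ten with another predicate. For such a rule, $(X',Y')=(X,Y)$. For the clause arising from (4) and (5), the only possibilities are $(U,Z)$ and $(S,C)$.

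In every case, some rule (1) that folds to the given clause has body predicates $X',Y'$. For that rule,
$$v=K(y_1+\lambda)+\rho_H=K(y_2+\mu)+\rho_H.$$
Hence the rule derives $H(y_1+\lambda)$, and $v$ codes a true atom.

Finally, no atom containing a constant other than $0$ is derived. So the folded programs define the coded models, which form an $n$-chain. ■

### 4.4 Predicates with several arguments

When some predicate has two arguments, one of them can name the track, and a single body atom suffices.

**Theorem 14** *Let $\Sigma$ be thin and $n\ge1$.*

(a) *If $r\ge2$, then $\mathcal L^{n+1}_1$ contains an $n$-chain.*

(b) *If $r=1$ and $\Pi$ is not monadic, then $\mathcal L^{n+3}_1$ contains an $n$-chain.*

(c) *If $r\ge5$, then $\mathcal L^{n+2}_1$ contains an $(n+2)$-chain.*

PROOF. (a) To $a\in N^n$ assign the fact $p(x,x)$ and the linear clauses
$$p(x+b_l+e_l,\ y+b_l)\leftarrow p(x+b_l,\ b_l),\qquad1\le l\le n.$$
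The language consists of the diagonal and all $p(t,y)$ such that, for some $l$, we have $t\in E_l$ and $y$ has height at least $b_l$.

Indeed, these atoms are derived by iterating the $l$-th clause from $p(b_l,b_l)$. Conversely, if $p(t,b_l)$ is in the stated set, then $t=b_l$ or $t\in E_j$ for some $j\le l$. By Lemma 5(a), its consequences under the $l$-th clause are again in the set.

By Lemma 5(b) and (c), the language grows when $a$ decreases, and gains $p(g,g+1)$.

(b) Let $u$ be a predicate of arity $d\ge2$. Take the linear clauses
$$u(0,y),\qquad u(x+1,y+1)\leftarrow u(x+2,y),\qquad p(y+d)\leftarrow u(1,y),$$
$$u(x+e_l,\ b_l)\leftarrow u(x,\ b_l),\qquad1\le l\le n.$$
Besides the instances of the fact, $u$ holds exactly on the pairs $(x,y)\in N^2$ such that $x\ge1$ and, for some $l$, both $y\ge b_l$ and $x+y\in E_l$.

To derive these pairs, first obtain $u(je_l,b_l)$ for $j\ge1$, and then use the second clause. That clause preserves the stated conditions. Closure under the last $n$ clauses follows from Lemma 5(a), as in part (a).

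Thus $p$ holds exactly on $(E_1\cup\dots\cup E_n)+(d-1)$. These sets form an $n$-chain by Lemma 5.

(c) We replace the diagonal fact of part (a) by two clauses that contribute a level each. Given $(c,d,a)\in N\times N\times N^n$, abbreviate
$$\langle t,x,y\rangle=p(c,\ t+d,\ x,\ y,\ x+2).$$
Take the $n+2$ clauses
$$p(x_1+c+1,x_2,x_3,x_4,x_5),\tag{8}$$
$$\langle t,x,y\rangle\leftarrow p(t+c,\ d+1,\ x,\ 0,\ y),\tag{9}$$
$$\langle0,\ x+b_l+e_l,\ y+b_l+2\rangle\leftarrow\langle0,\ x+b_l,\ b_l+2\rangle,\qquad1\le l\le n.\tag{10}$$
They are linear. In particular, the head of (9) exceeds its body in size by $|x|$.

If $t$ has positive height, the body of (9) is an instance of (8). So $\langle t,x,y\rangle$ holds for all $x,y$. If $t$ is a constant other than $0$, the body matches no head. If $t=0$, the body can only be the atom $\langle1,x,0\rangle$, so it holds exactly when $y=x+2$.

Clause (9) therefore supplies the shifted diagonal $\langle0,x,x+2\rangle$. As in part (a), clauses (10) add exactly the atoms $\langle0,v,y\rangle$ such that, for some $l$, we have $v\in E_l$ and $y$ has height at least $b_l+2$.

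There are three ways in which the parameter tuple can decrease.

- If $c$ decreases, the new fact (8) covers the whole old language. It also covers the previously missing atom $p(c,0,0,0,0)$.
- If $c$ is fixed and $d$ decreases, the new clause (9) yields every atom of the old form $\langle t,x,y\rangle$. This includes the previously missing $\langle0,0,0\rangle$.
- If $c,d$ are fixed and $a$ decreases, Lemma 5 shows that the language grows and gains $\langle0,g,g+3\rangle$.

So we have an $(n+2)$-chain. ■

### 4.5 Targets with at most two arguments

We next show that one factor of $\omega$ can be saved when $r\le2$, whatever the auxiliary predicates and the body length.

For $r=2$, call the hyperplanes of Section 4.1 *lines*. A line is *axial* if it fixes one argument. At most three lines pass through any atom. For $r=1$, the only *line* is the set of all ground $p$-atoms.

**Lemma 15** *Let $r=2$. Suppose $P$ consists of a fact $F$ for $p$ with two distinct variables, and at most one other clause. If $L(P)$ contains two atoms of size at most $B$ on an axial line, then it contains every atom of size at least $B$ on that line.*

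PROOF. Call a set of atoms *upward closed* if it is closed under replacing arguments by terms of at least the same size. The set $L(F)$ of ground instances of $F$ is upward closed. So we may assume that neither of the two atoms is in $L(F)$. Both are then derived by the other clause $R$, all of whose atoms must have predicate $p$.

Suppose the head of $R$ has two distinct variables. Enlarging the arguments of an instance of this head amounts to enlarging the values of those variables, and this cannot shrink any argument in the body. By induction on derivations, $L(P)$ is upward closed, and the conclusion follows.

Otherwise, say that the line fixes the second argument to be $t$. The head of $R$ has at most one variable and two instances on this line, so it is $p(x+a,t)$. A derivation of either atom contains an application of $R$ whose body atoms all lie in $L(F)$. The conclusion of this application has size at most $B$. The only variable of $R$ is $x$, and $L(F)$ is upward closed. So $R$ also applies to every value of $x$ of at least the same size. ■

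**Theorem 16** *If $\Sigma$ is thin, $r\le2$ and $m>r$, then $\mathrm{mc}(\mathcal L^m_\infty)\le\omega^{m-1}\times5$.*

PROOF. We build a list as in Lemma 6, with initial counter $\omega^{m-2}\times5$. Let $A_0$ be the first datum and $B_0=|A_0|$. When $A_0$ arrives, execute $\mathrm{Open}(2,B_0)$ and install the following triggers, each of which fires at most once.

(T1) Let $Y$ be $\{A_0\}$ or a line through $A_0$. At the first datum $A\notin Y$ with $|A|>B_0$, execute $\mathrm{Open}(2,|A|)$. There are at most four such triggers, each of cost $\omega^{m-2}$.

(T2) If $r=2$, take each axial line whose fixed argument has size at most $B_0$. For each of the first two distinct data $A$ on it, execute $\mathrm{Open}(3,\max(B_0,|A|))$. There are finitely many such triggers, each of cost $\omega^{m-3}$.

From now on the list counter is the natural sum of the costs of the pending triggers and watches. It is below $\omega^{m-2}\times5$, and it falls whenever a trigger or watch fires. By Lemma 6, it suffices to show that a correct program is listed.

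Let the target be $L=L(P)$, with $\mathrm{card}(P)\le m$. The empty program is listed, so assume $L\ne\emptyset$. If $P_{B_0}$ has at least two clauses, apply Lemma 8. Otherwise $P_{B_0}$ consists of one fact $F$ with instance $A_0$. This program is listed, so assume $L\ne L(F)$. Every atom of $L\setminus L(F)$ has size greater than $B_0$.

Suppose $F$ has at most one variable. Then one of the sets $Y$ in (T1) contains $L(F)$ and agrees with it on atoms of size greater than $B_0$. The trigger for this $Y$ fires on some $A\notin L(F)$. So $P_{|A|}$ has at least two clauses, and Lemma 8 applies.

Suppose $F$ has two variables. Then every $p$-atom outside $L(F)$ lies on a line in (T2). Let $B$ be the largest size parameter used by (T2); at least one such trigger fires, on $A_0$ itself. If $P_B$ has at least three clauses, apply Lemma 8.

Otherwise we claim that the listed program $P_B$ is correct. An atom $A\in L\setminus L(P_B)$ would have size greater than $B$ and lie on a line in (T2). It would not be one of the first two data on that line. Those two data have size at most $B$, so they belong to $L(P_B)$. Lemma 15 then gives $A\in L(P_B)$, a contradiction. ■

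### 4.6 The dichotomy

All rows of the table in Section 1 have now been established. The first three are Proposition 9 and Theorems 10 and 12. For the others, the lower bounds follow from Lemma 4 and Theorems 13 and 14, with Theorem 10 covering small $m$. The upper bounds are Theorems 3 and 16. In particular, we have the following.

**Corollary 17** *Fix a finite signature in which $p$ has infinitely many ground atoms, and fix $k\in N\cup\{\infty\}$.*

(a) *If $\Sigma$ is thin and $k=0$, then $\mathcal L^m_k$ has degree $r$ for all $m\ge r$.*

(b) *If $\Sigma$ is thin, $k=1$, and $\Pi$ is monadic with $q$ unary predicates, then $\mathcal L^m_k$ has degree $q+1$ for all $m\ge3q$.*

(c) *In every other case, $\omega^{m-16}\le\mathrm{mc}(\mathcal L^m_k)\le\omega^m$ for all $m>16$. The lower bound also holds for noncomputable learners.*

## 5 Some Final Remarks

The lower bounds also apply to Krishna Rao's linearly-moded programs [KR96] when every argument is declared an input. In that case the defining condition only compares the parametric size of the head with that of each body atom. All clauses in our chains satisfy this comparison coefficientwise. Mode declarations with output arguments have not been analyzed here.

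Three rows of the table determine the degree only up to an additive constant, and we do not claim that the constants $16$ and $3$ are optimal. Over a thin signature with $k\ge1$, the bound $\omega^m$ is attained for every $m$ when $r\ge5$, and is not attained for $m>r$ when $r\le2$. Arities three and four remain open. So does the exact degree of monadic programs with one body atom in the range $m<3q$, where we have only the bounds of Theorems 12 and 16.
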